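\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\bA{\mathbf{A}}
\def\bF{\mathbf{F}}
\def\bG{\mathbf{G}}
\def\dd{\,{\rm d}}
\def\Tr{{\rm Tr}\,}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{An elementary proof of existence and uniqueness\\ for a stochastic heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Confortola and Mastrogiacomo for a heat equation with infinite memory, positive instantaneous conductivity, a Lipschitz source and additive noise. The memory kernel need only be integrable, and the covariance $Q$ must satisfy $\Tr[(-\Delta)^{-\alpha}Q]<\infty$ for some $\alpha\in[0,1)$. One geometric series reduces the estimates to those for the equation without memory. We also show that the history space version of the theorem needs a correction: for a nonzero kernel and $H^1_0$-valued histories, it holds if and only if $Q$ is of trace class. For the other noises it holds once the history norm is weakened by $\alpha$ derivatives.
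\end{abstract}

\begin{center}
{\it MSC:} 45D05, 60H15, 60H20.
\end{center}

\section{Introduction}\label{sec:intr}

The purpose of this paper is to prove by elementary means that the equation
\begin{equation}\label{eq:Volt}
\partial_t v(t)=k_0\Delta v(t)+\int_0^\infty k_1(\sigma)\Delta v(t-\sigma)\dd\sigma+f(t,v(t))+\sqrt Q\,\partial_tW(t)
\end{equation}
has a unique solution. The equation is posed in a bounded domain $\cO\subset\R^d$ with Dirichlet boundary condition. Here $k_0>0$, $k_1\in L^1(\R_+)$ is nonzero, $f$ is Lipschitz continuous in $v$, and $W$ is a cylindrical Wiener process. The data are the present state and the past history,
\begin{equation}\label{eq:ic}
v(0)=\bar v,\qquad v(-\sigma)=\eta(\sigma),\quad \sigma>0,
\end{equation}
and the pair $(\bar v,\eta)$ belongs to
\[
\cH=L^2(\cO)\times L^2_\rho(\R_+;H^1_0(\cO)),\qquad \rho(\sigma)=\int_\sigma^\infty|k_1(t)|\dd t.
\]

Confortola and Mastrogiacomo \cite{CM} study this problem for $3$-monotone $k_1$, under a condition on the noise of the form $\Tr[(-\Delta)^{-\alpha}Q]<\infty$ with $0<\alpha<1$. They state their existence and uniqueness result in two versions. (Our references and comments concern the December 2011 arXiv text of \cite{CM}.)
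\begin{enumerate}
\item[$i.$] Equation \eqref{eq:Volt} has a unique mild solution, continuous in $L^2(\cO)$ \cite[Theorem 5.3]{CM}. We prove this in Theorem \ref{thm:main}, with continuous paths and moments of all orders, for every integrable kernel and whenever the trace condition holds for some $\alpha\in[0,1)$.
\item[$ii.$] The evolution equation for $v$ together with its history has a unique mild solution, which belongs to $L^p(\Omega;C([0,T];\cH))$ \cite[Theorem 5.1]{CM}. This is false in the generality intended there. We show in Theorem \ref{thm:abst} that it is true exactly when $\Tr Q<\infty$. For all the noises in $i$ it becomes true when the history is measured in $D((-\Delta)^{(1-\alpha)/2})$ instead of $H^1_0(\cO)$.
\end{enumerate}
We do not revisit the application to optimal control given in \cite{CM}.

The argument of \cite{CM} follows Bonaccorsi, Da Prato and Tubaro \cite{BDT}. It starts from a semigroup on the history space, in the tradition of Dafermos \cite{Daf} and Miller \cite{Mil}. The stochastic convolution is then estimated mode by mode, as in Cl\'ement and Da Prato \cite{CD} and Cl\'ement, Da Prato and Pr\"uss \cite{CDP}. This step relies on the theory of sectorial kernels \cite{Pr} and on Laplace transform estimates of Monniaux and Pr\"uss \cite{MP}. Later results on path continuity for related Volterra equations use refinements of these estimates \cite{BGK}, or functional calculus and dilations \cite{SV}.

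We replace this machinery by one identity. Let $\mu_j$ be the $j$-th Dirichlet eigenvalue, $s_j$ the $j$-th mode of the resolvent family, and $\varphi_j(t)=e^{-k_0\mu_jt}$ the same mode without memory. A geometric series gives
\begin{equation}\label{eq:key}
s_j=\varphi_j+r_j*\varphi_j,\qquad \int_0^\infty e^{-\omega t}|r_j(t)|\dd t\le1,
\end{equation}
with $\omega$ independent of $j$. Thus $s_j$ inherits the integral bounds of an exponential, and each mode of the stochastic convolution is controlled, path by path, by a scalar Ornstein--Uhlenbeck process. Statement $i$ then follows from three short lemmas (\ref{lem:scalar}, \ref{lem:lin} and \ref{lem:conv}) and the contraction principle. The semigroup is needed only for $ii$. Apart from basic facts on It\^o integrals and $C_0$-semigroups, we quote only the finiteness of the moments of the H\"older seminorms of Brownian motion.

The idea of treating memory in the leading term as a perturbation is classical, and so is the construction of the semigroup from the solutions; see Di Blasio, Kunisch and Sinestrari \cite{DKS} and Pr\"uss \cite{Pr}. Ishizaka \cite{Ish} uses an exponential weight to handle signed kernels of any size in deterministic equations with finite delay. Halanay and Pandolfi \cite{HP} expand each mode around the heat mode, for regular kernels, in their study of controllability. The integration by parts that we apply to the Ornstein--Uhlenbeck process is also standard, see \cite[Chapter 5]{DZ}. What we add is the observation that the uniform bound \eqref{eq:key} suffices for the whole stochastic problem, and that it yields the exact condition on the noise in $ii$.

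Section \ref{sec:ass} lists the assumptions. In Section \ref{sec:lin} we solve the linear deterministic equation and identify its semigroup. Section \ref{sec:conv} treats the stochastic convolution, and Section \ref{sec:exun} contains the two theorems.

\subsection{Motivation}
Equation \eqref{eq:Volt} is the energy balance of a rigid conductor whose heat flux at time $t$ is $-k_0\nabla v(t)-\int_0^\infty k_1(\sigma)\nabla v(t-\sigma)\dd\sigma$, as in Coleman and Gurtin \cite{CG}. The two terms have the same order in space, but they act differently in time. The first has mass $k_0$ at lag zero, while the second has little mass near lag zero. Discounting time at a high enough rate therefore makes the second term small compared with the first, whatever the sign and shape of $k_1$.

\section{General assumptions}\label{sec:ass}

Fix $T>0$. Let $H=L^2(\cO)$, with norm $|\cdot|$, and let $\{e_j\}$ be an orthonormal basis of Dirichlet eigenfunctions: $\Delta e_j=-\mu_je_j$, with $0<\mu_1\le\mu_2\le\dots$ and $\mu_j\to\infty$. We write $y_j=\la y,e_j\ra$, and denote by $V_\beta$ the Hilbert space with norm $|y|_{V_\beta}^2=\sum_j\mu_j^\beta y_j^2$. Then $V:=V_1=H^1_0(\cO)$, $V':=V_{-1}=H^{-1}(\cO)$, and $\Delta:V\to V'$ is an isometry. Constants $C$ never depend on $j$.

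\begin{hypothesis}\label{hp:k}
We have $k_0>0$ and $k_1\in L^1(\R_+)$, and $k_1$ is not a.e.\ zero.
\end{hypothesis}

\begin{hypothesis}\label{hp:f}
The function $f:[0,T]\times\R\to\R$ is measurable, and for some $L>0$ we have $|f(t,0)|\le L$ and $|f(t,a)-f(t,b)|\le L|a-b|$ for all $t,a,b$.
\end{hypothesis}

Consequently $F(t,y):=f(t,y(\cdot))$ is $L$-Lipschitz from $H$ to $H$, and $|F(t,y)|\le C(1+|y|)$.

\begin{hypothesis}\label{hp:W}
The process $W$ is a cylindrical Wiener process on $H$, defined on a filtered space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions. The operator $Q$ is bounded, symmetric and nonnegative on $H$.
\end{hypothesis}

These three hypotheses are in force throughout. We put $\lambda_j=\la Qe_j,e_j\ra$, and for $\alpha\in[0,1)$ we consider the condition
\begin{equation}\label{eq:N}
\Tr[(-\Delta)^{-\alpha}Q]=\sum_j\lambda_j\mu_j^{-\alpha}<\infty.\tag{N$_\alpha$}
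\end{equation}

\begin{rem}\label{rem:hyp}
In \cite[Hypothesis 2.5]{CM}, $Q$ is diagonal in the basis $\{e_j\}$ and \eqref{eq:N} is assumed with $\alpha=(1+\theta)/\delta-1$. There $\delta\ge1$ is an index of the kernel, $\theta\in(0,1)$ and $1+\theta>\delta$. Hence $0<\alpha<1$, and that setting is contained in ours.

We read that hypothesis with $\delta\in(1,2)$, as its authors do in \cite[Remark 2.6]{CM}. Their printed formula for $\delta$ involves the argument of $(k_0+\hat k_1(z))/z$. Taken literally it gives $\delta\ge2$, so that no $\theta$ would be admissible. Our proofs do not use $\delta$.
\end{rem}

\section{The linear equation and its reformulation}\label{sec:lin}

\subsection{The resolvent family}

By dominated convergence we can fix $\omega>0$ such that
\[
\int_0^\infty e^{-\omega t}|k_1(t)|\dd t\le k_0/2 .
\]
For a scalar function $g$ on $\R_+$, let $\|g\|_q$ be the norm of $e^{-\omega t}g(t)$ in $L^q(\R_+)$. Multiplication by $e^{-\omega t}$ respects the convolution $(a*g)(t)=\int_0^ta(t-\tau)g(\tau)\dd\tau$. Thus Young's inequalities hold in the form
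\[
\|a*g\|_q\le\|a\|_1\|g\|_q,\qquad \|a*g\|_\infty\le\|a\|_2\|g\|_2 .
\]

\begin{lem}\label{lem:scalar}
Let $\varphi_j(t)=e^{-k_0\mu_jt}$. There is a function $r_j$ with $\|r_j\|_1\le1$ such that $s_j:=\varphi_j+r_j*\varphi_j$ has the following property. For $c\in\R$ and $g\in L^1_{loc}([0,\infty))$, the unique locally absolutely continuous solution of
\begin{equation}\label{eq:scalar}
y'+\mu_j(k_0y+k_1*y)=g,\qquad y(0)=c,
\end{equation}
is $y=cs_j+s_j*g$. Moreover,
\begin{equation}\label{eq:bounds}
\|s_j\|_\infty\le2,\qquad \|s_j\|_1\le\frac2{k_0\mu_j},\qquad \|s_j\|_2^2\le\frac2{k_0\mu_j}.
\end{equation}
\end{lem}

\begin{proof}
By variation of constants, \eqref{eq:scalar} is equivalent to
\[
y+b_j*y=c\varphi_j+\varphi_j*g,\qquad b_j:=\mu_j\,\varphi_j*k_1 .
\]
Since $\|\varphi_j\|_1\le1/(k_0\mu_j)$, we have $\|b_j\|_1\le1/2$. Hence the series of convolution powers $r_j=\sum_{n\ge1}(-b_j)^{*n}$ converges, $\|r_j\|_1\le1$, and $r_j+b_j+r_j*b_j=0$. This identity says that $y\mapsto y+r_j*y$ is the inverse of $y\mapsto y+b_j*y$ on $C([0,\infty))$, which gives the solution formula. Finally, \eqref{eq:bounds} follows from $\|s_j\|_q\le2\|\varphi_j\|_q$.
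\end{proof}

Define $S(t)e_j=s_j(t)e_j$. On each $V_\beta$ these operators have norm at most $2e^{\omega t}$, and they are strongly continuous by dominated convergence. Integrating \eqref{eq:scalar} with $c=1$ and $g=0$ gives $s_j+\mu_jk*s_j=1$, where $k(t)=k_0+\int_0^tk_1$. So $S$ is the resolvent family used in \cite{CM}.

\begin{lem}\label{lem:lin}
Let $\bar v\in H$ and $g\in L^2(\R_+;V')$. Then $u=S(\cdot)\bar v+S*g$ is continuous with values in $H$, and
\[
\sup_{t\ge0}e^{-2\omega t}|u(t)|^2+\int_0^\infty e^{-2\omega t}|u(t)|_V^2\dd t\le C\Big(|\bar v|^2+\int_0^\infty|g(t)|_{V'}^2\dd t\Big).
\]
\end{lem}

\begin{proof}
We have $u_j=\bar v_js_j+s_j*g_j$. By \eqref{eq:bounds} and Young's inequalities,
\[
\|u_j\|_\infty^2+\mu_j\|u_j\|_2^2\le C\big(\bar v_j^2+\mu_j^{-1}\|g_j\|_2^2\big).
\]
Summing over $j$ gives the estimate. It also shows that the series $\sum_ju_je_j$ of continuous functions converges in $H$ locally uniformly in time.
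\end{proof}

The past history enters as a forcing term of this kind. Let $\cX=L^2_\rho(\R_+;V)$, with $\|\eta\|_\cX^2=\int_0^\infty\rho(\sigma)|\eta(\sigma)|_V^2\dd\sigma$. If $k_1$ has bounded support, histories are regarded as functions on the interval where $\rho>0$. For $\eta\in\cX$ put
\[
h(t)=\int_0^\infty k_1(t+\sigma)\Delta\eta(\sigma)\dd\sigma .
\]
The Cauchy--Schwarz inequality and Tonelli's theorem give
\begin{equation}\label{eq:h}
\begin{aligned}
&\int_0^\infty\Big(\int_0^\infty|k_1(t+\sigma)|\,|\eta(\sigma)|_V\dd\sigma\Big)^2\dd t\\
&\qquad\le\rho(0)\int_0^\infty\!\!\int_0^\infty|k_1(t+\sigma)|\,|\eta(\sigma)|_V^2\dd\sigma\dd t=\rho(0)\|\eta\|_\cX^2 .
\end{aligned}
\end{equation}
In particular $h\in L^2(\R_+;V')$.

The rest of this section is not used in the proof of Theorem \ref{thm:main}.

\subsection{The abstract setting}

For $\alpha\in[0,1)$ let $\cX_\alpha=L^2_\rho(\R_+;V_{1-\alpha})$ and $\cH_\alpha=H\times\cX_\alpha$, so that $\cH=\cH_0\subset\cH_\alpha$. The history at time $t$ of a function $w$ on $(-\infty,T]$ is $w^t(\sigma)=w(t-\sigma)$. Since $\rho$ is nonincreasing,
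\begin{equation}\label{eq:shift}
\|w^t\|_{\cX_\alpha}^2\le\|w^0\|_{\cX_\alpha}^2+\rho(0)\int_0^t|w(\tau)|_{V_{1-\alpha}}^2\dd\tau,\qquad 0\le t\le T.
\end{equation}
If the right side is finite for $t=T$, then $t\mapsto w^t$ is continuous in $\cX_\alpha$. Indeed, this is clear for continuous $w$ with compact support, and it extends by density and \eqref{eq:shift}.

Let $W^{1,2}_\rho$ be the space of locally absolutely continuous $V$-valued functions $\zeta$ with $\zeta,\zeta'\in\cX$. For such $\zeta$ we have $|\zeta(\sigma)|_V^2\le|\zeta(0)|_V^2+2\int_0^\sigma|\zeta|_V|\zeta'|_V$, and hence
\[
\int_0^\infty|k_1(\sigma)|\,|\zeta(\sigma)|_V^2\dd\sigma\le\rho(0)|\zeta(0)|_V^2+2\|\zeta\|_\cX\|\zeta'\|_\cX .
\]
Therefore $K\zeta=\int_0^\infty k_1(\sigma)\Delta\zeta(\sigma)\dd\sigma$ is well defined in $V'$. The operator of \cite{CM} on $\cH$ is
\begin{align*}
\bA(w,\zeta)&=(k_0\Delta w+K\zeta,\,-\zeta'),\\
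D(\bA)&=\{(w,\zeta)\in V\times W^{1,2}_\rho:\ \zeta(0)=w,\ k_0\Delta w+K\zeta\in H\}.
\end{align*}
(The last condition is written as in the proof of \cite[Theorem 3.3]{CM}.) Put $\bF(t,(w,\zeta))=(F(t,w),0)$ and $\bG y=(\sqrt Qy,0)$. The abstract form of \eqref{eq:Volt}--\eqref{eq:ic} is
\begin{equation}\label{eq:abst}
{\rm d}X(t)=\big(\bA X(t)+\bF(t,X(t))\big)\dd t+\bG\dd W(t),\qquad X(0)=X_0=(\bar v,\eta).
\end{equation}

\subsection{Generation properties}

\begin{prop}\label{prop:gen}
The operator $\bA$ generates a $C_0$-semigroup on $\cH$, given by
\[
e^{t\bA}(\bar v,\eta)=(u(t),u^t),
\]
where $u=S(\cdot)\bar v+S*h$ on $[0,\infty)$ and $u(-\sigma)=\eta(\sigma)$ for $\sigma>0$.
\end{prop}

\begin{proof}
Set $U(t)(\bar v,\eta)=(u(t),u^t)$. By Lemma \ref{lem:lin}, \eqref{eq:h} and \eqref{eq:shift}, the family $U$ is strongly continuous and $\|U(t)\|\le Ce^{\omega t}$. By Lemma \ref{lem:scalar}, $u$ is characterized by its data and by the equations
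\begin{equation}\label{eq:auto}
u_j'(t)=-\mu_j\Big(k_0u_j(t)+\int_0^\infty k_1(\sigma)u_j(t-\sigma)\dd\sigma\Big)\quad\text{for a.e. }t>0.
\end{equation}
These equations are autonomous, so $U$ is a semigroup. Let $\mathbf B$ be its generator.

Fix $\nu>\omega$ and let
\[
(w,\zeta)=(\nu-\mathbf B)^{-1}(\bar v,\eta)=\int_0^\infty e^{-\nu t}(u(t),u^t)\dd t .
\]
Then $w\in V$ by Lemma \ref{lem:lin}, and
\[
\zeta(\sigma)=\int_0^\infty e^{-\nu t}u(t-\sigma)\dd t=e^{-\nu\sigma}\Big(w+\int_0^\sigma e^{\nu\tau}\eta(\tau)\dd\tau\Big).
\]
Thus $\zeta(0)=w$ and $\zeta'=\eta-\nu\zeta\in\cX$. Multiply \eqref{eq:auto} by $e^{-\nu t}$ and integrate; Fubini's theorem applies by Lemma \ref{lem:lin} and \eqref{eq:h}. We get $\nu w-\bar v=k_0\Delta w+K\zeta$. Hence $(w,\zeta)\in D(\bA)$ and $(\nu-\bA)(w,\zeta)=(\bar v,\eta)$, which shows that $\bA$ extends $\mathbf B$.

As $\nu-\mathbf B$ is onto, it remains to check that $\nu-\bA$ is injective. If $(\nu-\bA)(w,\zeta)=0$, then $\zeta(\sigma)=e^{-\nu\sigma}w$ and
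\[
\Big(\nu+\mu_jk_0+\mu_j\int_0^\infty e^{-\nu\sigma}k_1(\sigma)\dd\sigma\Big)w_j=0\quad\text{for all }j.
\]
The bracket is positive by the choice of $\omega$, so $(w,\zeta)=0$.
\end{proof}

In particular, with the convention $S(t)=0$ for $t<0$,
\begin{equation}\label{eq:column}
e^{t\bA}(y,0)=\big(S(t)y,\,S(t-\cdot)y\big),\qquad y\in H.
\end{equation}

\section{The stochastic convolution}\label{sec:conv}

We use the following consequence of Kolmogorov's criterion \cite[Chapter I, Theorem 2.1]{RY}. For a standard real Brownian motion $B$ and $0\le\gamma<1/2$, the random variable
\[
[B]_\gamma=\sup_{0\le\tau<t\le T}\frac{|B(t)-B(\tau)|}{(t-\tau)^\gamma}
\]
has finite moments of all orders.

\begin{lem}\label{lem:conv}
Assume \eqref{eq:N} for some $\alpha\in[0,1)$. Then $Z(t)=\int_0^tS(t-\tau)\sqrt Q\dd W(\tau)$ has a version which belongs to
\[
L^p\big(\Omega;C([0,T];H)\cap L^2(0,T;V_{1-\alpha})\big)\quad\text{for all }p\in[2,\infty).
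\]
\end{lem}

\begin{proof}
The process $B_j(t)=\la W(t),\sqrt Qe_j\ra$ is a Brownian motion with variance $\lambda_jt$. By \eqref{eq:bounds}, the centered Gaussian variable $z_j(t)=\int_0^ts_j(t-\tau)\dd B_j(\tau)$ satisfies
\begin{equation}\label{eq:var}
\bE z_j(t)^2=\lambda_j\int_0^ts_j(\tau)^2\dd\tau\le C\lambda_j/\mu_j,\qquad t\le T.
\end{equation}
These bounds are summable, so $Z(t)$ is well defined in $H$ and has coordinates $z_j(t)$.

Integration by parts gives the continuous version $z_j=B_j+s_j'*B_j$. Without memory, the same formula gives the Ornstein--Uhlenbeck process $o_j=B_j+\varphi_j'*B_j$. Since $s_j'=\varphi_j'+r_j+r_j*\varphi_j'$, we have
\[
z_j=o_j+r_j*o_j,\qquad\text{and so}\qquad \sup_{[0,T]}|z_j|\le(1+e^{\omega T})\sup_{[0,T]}|o_j| .
\]
Write $a=k_0\mu_j$ and set $B_j=0$ at negative times. For $t\le T$,
\begin{align*}
|o_j(t)|&=\Big|\int_0^\infty ae^{-a\tau}\big(B_j(t)-B_j(t-\tau)\big)\dd\tau\Big|\\
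&\le[B_j]_{\alpha/2}\int_0^\infty ae^{-a\tau}\tau^{\alpha/2}\dd\tau\le C\mu_j^{-\alpha/2}[B_j]_{\alpha/2}.
\end{align*}
In $L^{p/2}(\Omega)$, the norm of $[B_j]_{\alpha/2}^2$ is at most $C\lambda_j$, because $\alpha/2<1/2$. The norm of $z_j(t)^2$ is at most $C\lambda_j/\mu_j$, by \eqref{eq:var} and Gaussianity. Minkowski's inequality now yields
\[
\Big\|\sum_j\Big(\sup_{[0,T]}z_j^2+\mu_j^{1-\alpha}\int_0^Tz_j(t)^2\dd t\Big)\Big\|_{L^{p/2}(\Omega)}\le C\sum_j\lambda_j\mu_j^{-\alpha}<\infty .
\]
Hence $\sum_jz_je_j$ converges almost surely in $C([0,T];H)\cap L^2(0,T;V_{1-\alpha})$, and its norm there belongs to $L^p(\Omega)$.
\end{proof}

The next lemma, needed only for Theorem \ref{thm:abst}, decides when the stochastic convolution of the abstract equation exists.

\begin{lem}\label{lem:HS}
Let $\alpha\in[0,1)$ and $t\in(0,T]$. Then $\int_0^t\|e^{\tau\bA}\bG\|_{HS(H,\cH_\alpha)}^2\dd\tau$ is finite if and only if \eqref{eq:N} holds.
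\end{lem}

\begin{proof}
By \eqref{eq:column}, the vectors $e^{\tau\bA}(e_j,0)$ are mutually orthogonal in $\cH_\alpha$. Since $\sum_i\la\sqrt Qe_i,e_j\ra^2=\lambda_j$, it follows that
\[
\|e^{\tau\bA}\bG\|_{HS(H,\cH_\alpha)}^2=\sum_j\lambda_j\Big(s_j(\tau)^2+\mu_j^{1-\alpha}\int_0^\tau\rho(\tau-\sigma)s_j(\sigma)^2\dd\sigma\Big).
\]
By \eqref{eq:bounds}, the integral over $[0,t]$ is at most $C\sum_j\lambda_j\mu_j^{-\alpha}$.

For the converse, decrease $t$ if necessary so that $\rho(t)>0$. From \eqref{eq:scalar} and \eqref{eq:bounds} we get $\|s_j'\|_\infty\le3k_0\mu_j$. Put $c=e^{-\omega T}/(6k_0)$ and take $j$ so large that $c/\mu_j\le t/2$. As $s_j(0)=1$,
\begin{equation}\label{eq:lower}
s_j\ge1/2\quad\text{on }[0,c/\mu_j].
\end{equation}
For all these $j$ and all $\tau\in[t/2,t]$, the $j$-th term of the series is therefore at least $\frac c4\rho(t)\lambda_j\mu_j^{-\alpha}$.
\end{proof}

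\section{Existence and uniqueness}\label{sec:exun}

We begin with the Volterra equation. Uniqueness is always meant up to modification.

\begin{defn}\label{def:mild}
A mild solution of \eqref{eq:Volt}--\eqref{eq:ic} is a predictable process $v\in L^2(0,T;L^2(\Omega;H))$ such that, for each $t\in[0,T]$, almost surely
\begin{equation}\label{eq:mild}
v(t)=S(t)\bar v+\int_0^tS(t-\tau)\big(h(\tau)+F(\tau,v(\tau))\big)\dd\tau+Z(t).
\end{equation}
\end{defn}

This is \cite[Definition 5.2]{CM}, with $\bar v$ for the value $v_0(0)$. In the history term we use the kernel $k_1$ dictated by \eqref{eq:Volt}, which is misprinted there as $k$.

\begin{thm}\label{thm:main}
Assume Hypotheses \ref{hp:k}--\ref{hp:W}, and \eqref{eq:N} for some $\alpha\in[0,1)$. For every $(\bar v,\eta)\in\cH$, problem \eqref{eq:Volt}--\eqref{eq:ic} has a unique mild solution $v$, and
\[
v\in L^p\big(\Omega;C([0,T];H)\cap L^2(0,T;V_{1-\alpha})\big)\quad\text{for all }p\in[1,\infty).
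\]
\end{thm}

\begin{proof}
It suffices to take $p\ge2$. Let $\kappa=\omega+4L$, and let $E_p$ be the Banach space of continuous adapted $H$-valued processes for which the norm
\[
\Big\|\sup_{t\le T}e^{-\kappa t}|v(t)|\Big\|_{L^p(\Omega)}
\]
is finite. Denote the right side of \eqref{eq:mild} by $\Lambda v(t)$. By \eqref{eq:h}, Lemma \ref{lem:lin} applies pathwise to $g=h+F(\cdot,v)\mathbf 1_{[0,T]}$. Together with Lemma \ref{lem:conv}, it shows that $\Lambda$ maps $E_p$ into $E_p\cap L^p(\Omega;L^2(0,T;V_{1-\alpha}))$. Moreover,
\begin{equation}\label{eq:lip}
|\Lambda v(t)-\Lambda\tilde v(t)|\le2L\int_0^te^{\omega(t-\tau)}|v(\tau)-\tilde v(\tau)|\dd\tau .
\end{equation}
So $\Lambda$ is a contraction of $E_p$ with constant $2L/(\kappa-\omega)=1/2$. Its fixed point is a mild solution with the stated regularity.

If $v$ and $\tilde v$ are any two mild solutions, then by \eqref{eq:lip} the integrable function $\psi(t)=\bE|v(t)-\tilde v(t)|^2$ satisfies $\psi(t)\le C\int_0^t\psi$ for every $t$. Gronwall's lemma gives $\psi=0$. In particular, the fixed point does not depend on $p$.
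\end{proof}

We now turn to the abstract equation. For $\alpha=0$ the following notion is that of \cite[Definition 3.1]{CM}.

\begin{defn}
Let $X_0\in\cH$. A mild solution of \eqref{eq:abst} in $\cH_\alpha$ is a predictable process $X\in L^2(0,T;L^2(\Omega;\cH_\alpha))$ such that, for each $t\in[0,T]$, almost surely
\begin{equation}\label{eq:mildX}
X(t)=e^{t\bA}X_0+\int_0^te^{(t-\tau)\bA}\bF(\tau,X(\tau))\dd\tau+\int_0^te^{(t-\tau)\bA}\bG\dd W(\tau),
\end{equation}
where the last term is an It\^o integral in $\cH_\alpha$.
\end{defn}

Since $\bF$ maps $[0,T]\times\cH_\alpha$ into $\cH$, the semigroup in \eqref{eq:mildX} acts only on elements of $\cH$.

\begin{thm}\label{thm:abst}
Assume Hypotheses \ref{hp:k}--\ref{hp:W}, and let $\alpha\in[0,1)$ and $X_0=(\bar v,\eta)\in\cH$. Equation \eqref{eq:abst} has a mild solution in $\cH_\alpha$ if and only if \eqref{eq:N} holds. In that case the solution is unique, it is $X(t)=(v(t),v^t)$ with $v$ as in Theorem \ref{thm:main}, and
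\[
X\in L^p(\Omega;C([0,T];\cH_\alpha))\quad\text{for all }p\in[1,\infty).
\]
In particular, these conclusions hold in $\cH$ if and only if $\Tr Q<\infty$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:HS}, the It\^o integral in \eqref{eq:mildX} exists exactly when \eqref{eq:N} holds. Assume that it does.

By Proposition \ref{prop:gen}, the first component of \eqref{eq:mildX} is equation \eqref{eq:mild}. Thus the first component of any solution is $v$. The right side of \eqref{eq:mildX} depends on $X$ only through this component, which proves uniqueness.

For existence, extend $v$ to negative times by \eqref{eq:ic} and put $X(t)=(v(t),v^t)$. By Theorem \ref{thm:main} and \eqref{eq:shift}, this adapted process belongs to $L^p(\Omega;C([0,T];\cH_\alpha))$. It satisfies the first component of \eqref{eq:mildX}. Let $\zeta$ be the second component of the right side at time $t$, and let $b>0$ satisfy $\rho(b)>0$. The functional $\zeta\mapsto\int_0^b\zeta_j$ is continuous on $\cX_\alpha$, so it commutes with both integrals. Take $u$ as in Proposition \ref{prop:gen} and $B_j$ as in Lemma \ref{lem:conv}. By \eqref{eq:column}, almost surely
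\begin{align*}
\int_0^b\zeta_j(\sigma)\dd\sigma&=\int_0^bu_j(t-\sigma)\dd\sigma\\
&\quad+\int_0^t\Big(\int_0^bs_j(t-\sigma-\tau)\dd\sigma\Big)\big(F_j(\tau,v(\tau))\dd\tau+{\rm d}B_j(\tau)\big)\\
&=\int_0^bv_j(t-\sigma)\dd\sigma .
\end{align*}
In the last step we used \eqref{eq:mild} and Fubini's theorem, ordinary and stochastic, for the bounded deterministic kernel $s_j(t-\sigma-\tau)$. Letting $j$ and the rational $b$ vary, we obtain $\zeta=v^t$ almost surely.
\end{proof}

\begin{rem}\label{rem:counter}
Let $Qe_j=j^{-1}e_j$. Comparison of $\cO$ with a cube gives $\mu_j\ge cj^{2/d}$ for some $c>0$, so \eqref{eq:N} holds for every $\alpha>0$. This noise therefore satisfies the hypothesis of \cite{CM}, whatever the value of $\delta\in(1,2)$. But $\Tr Q=\infty$, so there is no solution in $\cH$, contrary to \cite[Theorem 5.1]{CM}.

It would not help to require \eqref{eq:mildX} only after testing against vectors of $\cH$. The stochastic term would still have to be an $\cH$-valued Gaussian variable. Its covariance would then have finite trace, and this trace is the integral in Lemma \ref{lem:HS} with $\alpha=0$.

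The discrepancy comes from \cite[Lemma 4.3]{CM}, which bounds $\int_0^T\!\int_0^\tau s_j(\sigma)^2\dd\sigma\dd\tau$ by $C\mu_j^{-(1+\theta)/\delta}$ and is applied with $(1+\theta)/\delta>1$. By \eqref{eq:bounds} and \eqref{eq:lower}, this quantity is of exact order $\mu_j^{-1}$.
\end{rem}

\end{document}
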